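# THE MULTI-ARMED BANDIT PROBLEM WITH SWITCHING COSTS: DECOMPOSITION AND AN APPROXIMATION SCHEME

Claude

*Autonomous unpublished manuscript*

When switching between projects takes money or time, index rules are no longer optimal for the discounted multi-armed bandit problem. We show that the problem can nevertheless be solved to any fixed accuracy in polynomial time. The projects have finitely many states and nonnegative rewards. Each has a setup cost and a setup time that depend neither on its state nor on the project being left. For every $\epsilon>0$ we compute a policy whose expected present value is within $\epsilon V^0$ of the maximum, where $V^0$ is the maximum value when switching is free and instantaneous. The running time is $f(\epsilon)$ times a fixed polynomial in the length of the data. The factor $f(\epsilon)$ is a tower of exponentials, but it does not depend on the number of projects, the number of states or the discount factor. The proof rests on two structural results. First, some policy whose loss is at most $\epsilon$ times the present value of earning the largest reward forever sets up each project only $O(\epsilon^{-1}\ln\epsilon^{-1})$ times. Second, the problem decomposes approximately into linear programs that involve one project each and a single dynamic program whose size depends only on $\epsilon$.

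**1. Introduction and summary.** In the multi-armed bandit problem, effort is given in each period to one of $N$ independent projects. That project earns a reward and makes a Markov transition, and the others stay as they are. Gittins and Jones (1974) proved that expected present value is maximized by always working on a project whose current state has the largest index. Katehakis and Veinott (1987) identified the index as the value of a restarting problem and showed that approximate indices give approximately optimal policies. Thus a nearly optimal policy for the $N$-dimensional problem can be found by computations on one project at a time.

These results require that changing projects be free. In most applications it is not: a machine must be set up, a team moved or a job changed. Banks and Sundaram (1994) showed that with a switching cost, even a constant one, there is no index whose largest-index rule is always optimal. Asawa and Teneketzis (1996) defined a second index that accounts for the setup, and used it to restrict the times at which a switch need be considered. Niño-Mora (2008) gave a fast algorithm for that index and tested the resulting heuristic. Bergemann and Välimäki (2001) treated the case of an unlimited supply of identical projects. Jun (2004) surveys the subject.

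Constant-factor guarantees are known for related models. Guha and Munagala (2009) obtained them for finite-horizon Bayesian problems with metric switching costs, and Li and Liu (2022) for the undiscounted problem of bringing one of several chains to a target. Bowers et al. (2025) and Chawla et al. (2025) obtained them for selection among controlled projects. Arbitrarily accurate polynomial-time schemes are known for problems in which each item is inspected once (Bhalgat et al. 1011, Li and Yuan 2013, Fu et al. 2018, Segev and Singla 2021, Fu et al. 2023). We know of no such scheme for the bandit problem with switching costs. The difficulty is that a project may be left and resumed any number of times, and each of these decisions may depend on the states of all the other projects.

We give such a scheme for setup costs and times that depend only on the project being set up. The starting point is a device in the proof of Theorem 1 of Katehakis and Veinott. They describe the effect of a policy on one project by a nonincreasing sequence of discount factors. We average those factors over everything except the project's own history, and allow the project to be interrupted only when the average crosses a power of $1+\epsilon$.

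In §2 we state the main theorem and use the restarting values to choose a retirement reward that can be offered almost without changing the problem. In §3 we show that few setups of each project then suffice. In §4 we sort the projects into a bounded number of types and show that a bounded random sample of them determines a nearly optimal policy. The types are a recursive version of the signatures used in the schemes cited above.

In §5 we give the computations and complete the proof. The number of projects and the number of states enter the running time polynomially, and the discount factor enters only through its number of digits. The dependence on $\epsilon$ is far too large for practical use. The result shows that no fixed accuracy is out of reach in polynomial time.

**2. Formulation and choice of a retirement reward.** Each of the $N$ independent projects has a finite state space, an initial state, transition probabilities $p_{ij}$, rewards $r_i\geq0$, a setup cost $c\geq0$ and a setup time of $d\geq0$ periods. All of these may vary with the project, which we indicate by a superscript $n$ only when necessary. The discount factor is $0<a<1$, and $b\equiv a^d$.

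Work is done in *sessions*. A session consists of a *setup* of one project followed by one or more, possibly infinitely many, *activations* of it. The cost $c$ is paid when the setup begins, and nothing is earned while it lasts. An activation in state $i$ takes one period, earns $r_i$ and moves the project to state $j$ with probability $p_{ij}$. Projects change state in no other way. At the outset and after each session, a policy either begins a session of any project or retires permanently. Policies are nonanticipative and may be randomized.

Let $V^*$ be the maximum expected present value of rewards less costs. Let $V^0$ be the same maximum when all setup costs and times are zero. Then $0\leq V^*\leq V^0\leq\delta$, where $\delta$ is the largest of the numbers $r_i/(1-a)$.

THEOREM 1. (Approximation Scheme). *For the problem just described there are a computable function $f$ and an algorithm with the following property. Given $\epsilon>0$ and rational data $a,p_{ij},r_i,c,b$, the algorithm finds a number within $\epsilon V^0$ of $V^*$ and a randomized policy with value at least $V^*-\epsilon V^0$. Its running time is at most $f(\epsilon)$ times a fixed polynomial in the length of the data.*

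*Terminating form.* We interpret discounting as the risk that the process ends. Put $P_{ij}\equiv ap_{ij}$, $\kappa_i\equiv1-\sum_jP_{ij}$ and $v_i\equiv r_i/\kappa_i$. An activation in state $i$ moves the project to $j$ with probability $P_{ij}$. With probability $\kappa_i$ it ends the whole process and pays the *prize* $v_i$. A setup costs $c$, and with probability $1-b$ it ends the process without a prize. The value of a policy is its expected prize less its expected total cost.

From now on we allow any substochastic matrices $P$ with all $\kappa_i>0$, and $\delta$ denotes the largest prize. A *step* is a setup or an activation. The number of steps has finite mean.

Following Whittle (1980), consider the *$m$-problem* in which retirement pays $m\geq0$. The original problem has $m=0$. Define the *gain* of an activation in state $i$ to be $\kappa_i(v_i-m)$ and that of a setup to be $-c-(1-b)m$. The process ends exactly once, at a step or by retirement. Hence the value of a policy in the $m$-problem is
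$$
m+E(\text{total gain of its steps}). \tag{1}
$$

A policy $\pi'$ can imitate a policy $\pi$ while only *simulating* some of its steps. To simulate a step, $\pi'$ draws the outcome from its own random numbers and reports it to $\pi$. If that outcome is the end of the process, $\pi'$ retires. Suppose that once a step of a project is simulated, so are all its later steps. Then the steps reported to $\pi$ have their usual distribution. By (1), the value of $\pi$ exceeds that of $\pi'$ by the expected total gain of the simulated steps.

*Indices.* For each project define $g_i=g_i(m)$ and $\underline g_i=\underline g_i(m)$ by
$$
g_i=\kappa_i(v_i-m)+\sum_jP_{ij}g_j^+,\qquad \underline g_i=bg_i-c-(1-b)m. \tag{2}
$$
Thus $g_i$ is the maximum expected gain from one or more activations starting in $i$, and $\underline g_i$ is the maximum expected gain from a session starting in $i$. Both are attained by the *full session*, which after its first activation continues as long as the state $j$ satisfies $g_j>0$. Since $m\geq0$, we have $\underline g_i^+\leq g_i^+$.

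Both functions are continuous and strictly decreasing in $m$. The zero of $g_i$ is the Gittins index, which is the value in state $i$ of the restart-in-$i$ problem of Katehakis and Veinott. The zero of $\underline g_i$ is the index of Asawa and Teneketzis, which is the corresponding value when every start and restart requires a setup. We call both numbers *indices*.

Call a policy *regular* if it sets up projects only in states with $\underline g_i>0$ and activates them only in states with $g_i>0$.

LEMMA 2. (Regular Policies). *Let $m\geq0$.*

(a) *Under any policy, the conditional expected total gain of the future steps of a project now in state $i$ is at most $g_i^+$ if one of its sessions is in progress, and at most $\underline g_i^+$ otherwise.*

(b) *Every policy for the $m$-problem can be replaced by a regular one with no smaller value and no more sessions of any project.*

PROOF. Let $\phi$ equal $g_i^+$ from the completion of a setup of the project to the end of that session, $\underline g_i^+$ at other times, and zero once the process is over. For an activation of the project, the gain plus the expected new value of $\phi$ is $g_i\leq g_i^+$. For a setup it is $bg_i^+-c-(1-b)m\leq\underline g_i^+$. Ending a session, retiring and taking a step of another project cannot increase $\phi$. Thus the project's accumulated gain plus $\phi$ is a supermartingale with bounded increments, and optional stopping gives (a).

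For (b), simulate the first step of each project that violates regularity, together with all its later steps. Just before that step the bound in (a) is zero. A real setup is still followed by a real activation, because $\underline g_i>0$ implies $g_i>0$. ■

*The retirement reward.* Until further notice assume that all prizes lie in $[0,1]$ and that $1/\epsilon$ is an integer greater than one. Put $K\equiv\epsilon^{-2}$.

Let $e_i$ be the probability that the full session from $i$ ends the process, given that its setup does not. Define the *size* of state $i$ by
$$
u_i\equiv1-b+be_i\quad\text{if }\underline g_i>0,\qquad u_i\equiv0\quad\text{otherwise}. \tag{3}
$$
The sum of the sizes of the $N$ initial states is a right-continuous step function of $m$. It jumps only at indices and vanishes at $m=1$. **Fix $m$ to be the least nonnegative number at which this sum is at most $K$.** Then $m\leq1$, and $m$ is zero or an index.

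Raising the retirement reward from $0$ to $m$ lowers the value of no policy. The next result shows that little is gained by it, because a small fraction of the projects can be held in reserve to earn almost $m$.

LEMMA 3. (Earning the Retirement Reward). *A policy with value $V$ in the $m$-problem can be converted into one with value at least $V-2\epsilon$ in the original problem. If the first has at most $D\geq1$ sessions of each project, so does the second.*

PROOF. Assume $m>0$. For all $m'<m$ close enough to $m$, the same projects have $\underline g(m')>0$ in their initial states, and their full sessions for $m'$ are the same. Call these the *reserve sessions*. Letting $m'\uparrow m$ shows that each has nonnegative expected gain in the $m$-problem. By the choice of $m$, their probabilities of ending the process add up to more than $\epsilon^{-2}$. Each probability is at most one. We can therefore partition all the projects greedily into $1/\epsilon$ groups so that these probabilities add up to at least $1/\epsilon-1$ in every group.

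Running the reserve sessions of one group in turn and then retiring is worth at least $m$ in the $m$-problem, by (1). Retirement is reached with probability at most $\exp(1-1/\epsilon)\leq\epsilon$. Hence the same plan is worth at least $m-\epsilon$ in the original problem.

Choose a group uniformly at random and imitate the given policy, simulating all steps of the projects in that group. Every project is simulated with probability $\epsilon$, so the value in the $m$-problem becomes $m+(1-\epsilon)(V-m)\geq V-\epsilon$. The projects in the chosen group are untouched. Replacing retirement by their reserve sessions loses at most a further $\epsilon$. ■

**3. Approximate optimality of policies with few sessions.** Let $D$ be the least integer with $(1+\epsilon)^{-D}\leq\epsilon^3$. Then $D=O(\epsilon^{-1}\ln\epsilon^{-1})$.

THEOREM 4. (Few Sessions Suffice). *Suppose the prizes lie in $[0,1]$. Every policy for the $m$-problem can be replaced, at a loss of at most $2\epsilon$, by a regular policy with at most $D$ sessions of each project. Consequently the original problem has a policy with at most $D$ sessions of each project and value at least $V^*-4\epsilon$.*

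PROOF. By Lemma 2(b), we may assume that the given policy $\pi$ is regular, and we need not make the new policy regular. The second assertion follows from the first and Lemma 3.

Draw the following in advance and independently:

- the random numbers of $\pi$;
- for each project, coins that decide whether its successive setups by $\pi$ end the process;
- for each project, its *life* $(i_1,\dots,i_\ell)$, which lists the states in which its successive activations would occur, the $\ell$th being the one that ends the process.

Fix a project. For $t\leq\ell$, let $s_t$ be the conditional probability, given its life, that $\pi$ performs its $t$th activation. Whether $\pi$ does so depends on the life only through $i_1,\dots,i_t$. Hence $s_t$ is a function of $i_1,\dots,i_t$ and is known before the $t$th activation is performed. Also $1\geq s_1\geq s_2\geq\cdots$. In the discounted form, $s_t$ is the conditional mean of the factor $a^{l_t-t}$ used by Katehakis and Veinott, where $l_t$ is the period of the $t$th activation.

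The number $Es_\ell$ is the probability that an activation of this project ends the process under $\pi$. These events are disjoint for different projects, so
$$
\sum_{n=1}^NEs^n_{\ell^n}\leq1. \tag{4}
$$

For $q=1,\dots,D$, the $q$th *layer* of the project consists of the activations $t$ with $(1+\epsilon)^{-q}<s_t\leq(1+\epsilon)^{-q+1}$. Call the remaining activations *deep*. Each layer is a set of consecutive activations, and the deep ones come last.

Define $\pi'$ to imitate $\pi$ as follows. When $\pi$ calls for the first activation of a layer, $\pi'$ performs the whole layer at once and records the states. When $\pi$ calls for an activation that has already been performed, $\pi'$ reports the recorded outcome. Deep activations are simulated.

When $\pi$ calls for a setup, the record and the random numbers of $\pi$ tell $\pi'$ whether this session will call for the first activation of a layer, provided that the setup does not end the process. If it will, $\pi'$ performs the setup. Otherwise $\pi'$ simulates it. Every session of $\pi'$ thus begins a new layer, so there are at most $D$ for each project.

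Couple the two policies by using the lives and coins drawn above for both real and simulated steps. This is legitimate because a project is never really activated after one of its activations has been simulated. Every setup that $\pi'$ pays for is also paid for by $\pi$. It remains to compare their terminal payments, which lie in $[0,1]$.

If $\pi'$ stops because $\pi$ retires or because a real or simulated setup ends the process, it receives at least as much as $\pi$. If it stops at the last activation in the life of a project, performed for real, and $\pi$ also reaches that activation, the two receive the same prize. Thus $\pi'$ can receive less than $\pi$ only if one of the following occurs for some project:

(i) activation $\ell$ belongs to a layer, and $\pi$ performs the first activation of that layer but not activation $\ell$;

(ii) activation $\ell$ is deep and $\pi$ performs it.

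Given the life, the probability of (i) is $s_t-s_\ell$, where $t$ is the first activation of the layer. This is at most $\epsilon s_\ell$. By (4), the probability that (i) occurs for some project is at most $\epsilon$.

The probability of (ii) is at most $\epsilon^3P(s_\ell>0)$. Since $\pi$ is regular, $s_\ell>0$ requires that $\underline g_{i_1}>0$ and that $g_{i_t}>0$ for all $t\leq\ell$. By (3), this has probability at most $u_{i_1}$. The initial sizes add up to at most $K$, so the probability that (ii) occurs for some project is at most $\epsilon^3K=\epsilon$. ■

**4. Decomposition.** We now seek a nearly best regular policy with at most $D$ sessions of each project. The layers in §3 depend on an unknown policy, so only the bound $D$ will be used.

*Items and moves.* An *item* is a triple $x=(n,i,h)$ with $\underline g^n_i>0$ and $1\leq h\leq D$. It represents project $n$ waiting in state $i$ with $h$ sessions left. Its *height* is $h$ and its size is $u(x)\equiv u_i^n\in(0,1]$. The initial items have height $D$.

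A *move* of $x$ is a regular session from $i$ with a possibly randomized stopping rule. Let $\rho$ be its expected gain and $A$ the probability that it ends the process. Let $Q(y)$ be the probability that it replaces $x$ by the item $y$, which has height $h-1$. With the remaining probability, $x$ disappears. By (1), our problem is to maximize the expected sum of $\rho$ over the moves made. Every move satisfies
$$
-u(x)\leq\rho\leq A\leq u(x),\qquad\sum_yQ(y)u(y)\leq u(x). \tag{5}
$$

To see this, note that a regular session is an initial part of the full session, so $A\leq u(x)$. The gain $\rho$ is the expected prize less $c+mA$, and the expected prize lies in $[0,A]$. Thus $-c-mu(x)\leq\rho\leq A$. For the full session the same expression gives $0<\underline g_i\leq u(x)-c-mu(x)$, whence $\rho\geq-u(x)$. Finally, write $e(y)=e_j$ for an item $y$ in state $j$. Prolonging the move to a full session shows that $\sum_yQ(y)e(y)\leq e_i$. The last inequality in (5) now follows from (3).

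By (5) and downward induction on $h$, under any policy
$$
E(\text{total size of the items of height }h\text{ that ever appear})\leq K. \tag{6}
$$

*Types.* Put $\eta\equiv\epsilon/(KD)$, $\theta_0\equiv1$ and $L_0\equiv0$. For $h=1,\dots,D$ define in turn
$$
\gamma_h\equiv\frac{\eta}{L_{h-1}+2},\quad M_h\equiv F_h(\theta_{h-1}),\quad\theta_h\equiv\Big(\frac{\eta\theta_{h-1}}{6DM_h}\Big)^2,\quad L_h\equiv M_h+F_h(\theta_h), \tag{7}
$$
where $\log_2F_h(\theta)\equiv(4/(\gamma_h\theta))^{L_{h-1}+2}$. These numbers depend only on $\epsilon$.

An item $x$ of height $h$ is *small* if $u(x)<\theta_h$ and *large* otherwise. Its *weight* is $w(x)\equiv\min(1,u(x)/\theta_h)$.

Suppose the items of height $h-1$ have been sorted into at most $L_{h-1}$ types. For a move of an item $x$ of height $h$, and each such type $z$, let $q_z$ be the sum of $Q(y)w(y)$ over the items $y$ of type $z$. The *profile* of the move is the vector $(\rho,A,(q_z))/w(x)$. By (5),
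$$
A+\sum_zq_z\leq2u(x)/\theta_{h-1}. \tag{8}
$$

Consider vectors $o=(\hat\rho,\hat A,(\hat q_z))$ whose coordinates are multiples of $\gamma_h\theta_h$ and satisfy $\hat A\geq0$, $\hat q_z\geq0$ and $\hat\rho\leq\hat A$. A move *implements* $o$ if every coordinate of its profile exceeds that of $o$ by an amount in $[0,\gamma_h\theta_h]$. In that case $o$ is an *option* of $x$. Every move implements some option, as one sees by rounding its profile down. The *type* of $x$ consists of its height, whether it is small or large, and its set of options.

The profile coordinates of a small item are at most $\theta_h/\theta_{h-1}$ in absolute value. Each coordinate of its options therefore takes at most $4/(\gamma_h\theta_{h-1})$ values, and there are at most $M_h$ small types of height $h$. The profile coordinates of a large item are at most one in absolute value, so there are at most $F_h(\theta_h)$ large types. The total is at most $L_h$, which completes the induction. It is essential that $M_h$ was fixed before $\theta_h$ was chosen.

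Every option satisfies $\hat A+\sum_z\hat q_z\leq1$. For large items this holds because $w\leq1$. For small items (8) bounds the sum by $2\theta_h/\theta_{h-1}\leq1$.

*The master problem.* A state of the master problem is a finite multiset $Z$ of *tokens*, each bearing the type of some item. One may stop, or remove a token and use one of the options of its type. The option pays $\hat\rho$. It then ends the process with probability $\hat A$, adds one token of type $z'$ with probability $\hat q_{z'}$, and otherwise does nothing.

Let $U(Z)$ be the maximum expected total payment. Put $\Delta_z(Y)\equiv U(Y+z)-U(Y)$, and define the linear function
$$
\Lambda_Y(o)\equiv\hat\rho-\hat AU(Y)+\sum_{z'}\hat q_{z'}\Delta_{z'}(Y).
$$
Then $U$ is determined, by induction on the total height of the tokens, from
$$
U(Z)=\max\Big(0,\ \max_{z\in Z,\ o}\,[U(Z-z)+\Lambda_{Z-z}(o)]\Big), \tag{9}
$$
where $o$ ranges over the options of $z$. Since $\hat\rho\leq\hat A$, we have $0\leq U\leq1$ and $|\Delta_z|\leq1$. Thus, if a move at height $h$ has profile $p$ and implements $o$,
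$$
|\Lambda_Y(p)-\Lambda_Y(o)|\leq(L_{h-1}+2)\gamma_h\theta_h=\eta\theta_h. \tag{10}
$$

We also need the bound
$$
\Delta_z(Y)\leq D\theta_h\quad\text{for every small type }z\text{ of height }h. \tag{11}
$$
To prove it, let $\bar u(z)$ be the minimum of $u(x)/w(x)$ over the items of an arbitrary type $z$. Applying (5) to a minimizing item shows that every option of $z$ satisfies $\hat\rho\leq\bar u(z)$ and $\sum_{z'}\hat q_{z'}\bar u(z')\leq\bar u(z)$. Hence a token of type $z$ and its descendants pay at most $D\bar u(z)$ in expectation. Simulating their options turns a strategy for $Y+z$ into one for $Y$, so $\Delta_z(Y)\leq D\bar u(z)$. For a small type, $\bar u(z)=\theta_h$.

*Sampling.* Given a set $X$ of items, form a random multiset $\hat X$ by issuing for each $x\in X$, independently and with probability $w(x)$, a token of its type. Put $W(X)\equiv EU(\hat X)$, and let $W_0$ be its value at the set of initial items. Sampling amounts to being told in advance which small items have a chance of mattering. The next result is therefore an information relaxation in the spirit of Brown et al. (2010).

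PROPOSITION 5. (Upper Bound). *Every regular policy with at most $D$ sessions of each project has expected total gain at most $W_0+\epsilon$.*

PROOF. Let $X$ be the current set of items. Consider a move of $x\in X$ with profile $p$, and let $x$ have type $z$ and height $h$. Let $Y$ be the sample of $X\setminus\{x\}$. Then
$$
W(X)=E[U(Y)+w(x)\Delta_z(Y)].
$$
Take $W$ to be zero once the process has ended. The gain of the move plus the expected next value of $W$ is
$$
\rho+E\Big[(1-A)U(Y)+\sum_{z'}q_{z'}\Delta_{z'}(Y)\Big]=E[U(Y)+w(x)\Lambda_Y(p)].
$$
The move implements some option $o$, and (9) gives $\Lambda_Y(o)\leq\Delta_z(Y)$. By (10), the last display is at most $W(X)+w(x)\eta\theta_h\leq W(X)+\eta u(x)$. Sum over the moves and use $W\geq0$, (6) and $\eta KD=\epsilon$. ■

*The token policy.* We now attain almost $W_0$ by letting each token stand for a batch of actual items. The policy maintains a multiset $Z$ of tokens. Whenever an item $y$ appears, initially or as the result of a move, a token of its type is added with probability $w(y)$, using an independent coin. Put $T\equiv KD/(\epsilon\theta_D)$. The policy repeats the following round.

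1. If $Z$ has more than $T$ tokens or $U(Z)=0$, retire. Otherwise choose $z$ and $o$ attaining the maximum in (9), and remove one token of type $z$.
2. If the items of type $z$ now present have total weight less than one, end the round. We say that the token is *forfeited*.
3. Otherwise list items of type $z$ until their total weight first reaches one. Put all but the last into the *batch*. Include the last with the probability that makes the expected weight of the batch exactly one.
4. For each item in the batch in turn, make a move that implements $o$.

The weight of a batch is at most two. For a large type the batch is a single item, and the numbers of tokens and items agree at the start of each round. Thus only tokens of small types are forfeited. There are at most $ND$ rounds before retirement.

PROPOSITION 6. (Lower Bound). *The token policy has expected total gain at least $W_0-4\epsilon$.*

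PROOF. Follow the accumulated gain plus $U(Z)$, taking $U$ to be zero after retirement or the end of the process. Its initial mean is $W_0$, and its final mean is the expected total gain. We bound the expected decreases due to batches, forfeits and retirement.

*Batches.* Consider a round that uses a type $z$ of height $h$, and put $Y\equiv Z-z$. Then $U(Z)=U(Y)+\Lambda_Y(o)$. Let $U'$ be the value of $U$ after the round. We claim that
$$
E(\text{gain in the round}+U')\geq U(Z)-2\eta\theta_h. \tag{12}
$$
If $z$ is large, the left side is $U(Y)+\Lambda_Y(p)$, where $p$ is the profile of the single move. Then (12) follows from (10).

Suppose $z$ is small, and condition on the batch $x_1,\dots,x_k$. Its total size is at most $2\theta_h$. Let the $l$th move have gain $\rho_l$ and profile $p_l$. Draw the outcomes of all $k$ moves and their token coins independently in advance.

Say that $x_l$ *fires* if its outcome ends the process or produces a token. Let $\xi_l$ be $-U(Y)$ in the first case, $\Delta_{z'}(Y)$ if it produces a token of type $z'$, and zero otherwise. Then
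$$
\rho_l+E\xi_l=w(x_l)\Lambda_Y(p_l).
$$

Let $\nu$ be the number of items that fire. By (8), $E\nu\leq4\theta_h/\theta_{h-1}$, and by independence $E[\nu(\nu-1)]\leq(E\nu)^2$. If $\nu\leq1$, then $U'-U(Y)=\sum_l\xi_l$. Otherwise the two sides differ by at most $\nu+1\leq3\nu(\nu-1)/2$. Their means therefore differ by at most $24\theta_h^2/\theta_{h-1}^2$.

By (5), each move of the batch is reached with probability at least $1-2\theta_h$, and $\sum_l|\rho_l|\leq2\theta_h$. So the expected gain in the round is at least $\sum_l\rho_l-4\theta_h^2$. These two errors total at most $28\theta_h^2/\theta_{h-1}^2$, which is at most $\eta\theta_h$ by (7). Using (10), the left side of (12), given the batch, is at least
$$
U(Y)+\sum_lw(x_l)\,(\Lambda_Y(o)-\eta\theta_h)-\eta\theta_h.
$$
The batch has expected weight one, so averaging proves (12).

For both kinds of type, $\theta_h$ is at most the expected size of the batch. No item belongs to two batches. By (6), the total expected decrease due to batches is at most $2\eta KD=2\epsilon$.

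*Forfeits.* Fix a small type $z$ of height $h$. Counting only tokens, items and batches of that type, put
$$
\begin{aligned}
\Phi\equiv{}&(\text{tokens issued})-(\text{weight of items that have appeared})\\
&+(\text{weight of batches})-(\text{number of batches}).
\end{aligned}
$$
This is a martingale starting at zero when it is updated at each token coin and each choice of a batch. The coin for an item $y$ contributes conditional variance at most $w(y)$. A batch contributes at most one, which is its expected weight. By (6), the final value of $\Phi$ has second moment at most $2K/\theta_h$.

At the start of a round, the number of tokens present less the weight of the items present equals $\Phi$ less the number of earlier forfeits. This quantity is positive whenever a forfeit is about to occur. Hence the number of forfeits is at most $1+\max|\Phi|$. By Doob's inequality its mean is at most
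$$
1+2\sqrt{2K/\theta_h}\leq4\sqrt{K/\theta_h}.
$$
Each forfeit decreases $U$ by at most $D\theta_h$, by (11). Summing over the small types and using (7), the total expected decrease is at most
$$
\sum_{h=1}^D4DM_h\sqrt{K\theta_h}\leq D\eta\sqrt K\leq\epsilon.
$$

*Retirement.* Retiring decreases $U$ only if there are more than $T$ tokens, and then by at most one. By (6), the expected number of tokens ever issued is at most $KD/\theta_D=\epsilon T$. So this happens with probability at most $\epsilon$. ■

**5. Computation.** *Bounded prizes.* Theorem 4 and Proposition 5 give $V^*\leq m+W_0+3\epsilon$. By Proposition 6 and Lemma 3, the token policy combined with a reserve group has value at least $m+W_0-6\epsilon$ in the original problem. That policy is therefore within $9\epsilon$ of optimal, and $m+W_0$ is within $6\epsilon$ of $V^*$. We now check that everything needed can be computed in the time claimed.

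The indices are values of restarting problems and can be found exactly by linear programming. For a given $m$, the sizes are found from one system of linear equations for each project. Trying zero and each positive index gives $m$ and the reserve groups in polynomial time.

Types are computed in order of height. Fix an item in state $i$. For one of its moves, condition on the setup not ending the process. Let $\alpha_j$ be the expected number of activations in state $j$ after the first activation, and let $\sigma_j$ be the probability that the session stops in $j$ with the process still running. Then
$$
\alpha_j+\sigma_j=P_{ij}+\sum_k\alpha_kP_{kj},\qquad\alpha_j,\sigma_j\geq0,\qquad\alpha_j=0\ \text{ if }g_j\leq0. \tag{13}
$$

Conversely, every solution of (13) comes from a move (cf. Derman 1970). On each arrival in $j$, continue with probability $\alpha_j/(\alpha_j+\sigma_j)$, taken as zero if the denominator vanishes. The expected numbers of arrivals under this rule and the numbers $\alpha_j+\sigma_j$ satisfy the same linear system. Its solution is unique because the row sums of $P$ are less than one.

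For this move,
$$
A=1-b\sum_j\sigma_j,\qquad\rho=b\Big(\kappa_iv_i+\sum_j\alpha_j\kappa_jv_j\Big)-c-mA,
$$
and $Q(y)=b\sigma_j$ for the item $y$ in state $j$ at the next lower height. The profile is thus affine in $(\alpha,\sigma)$. One linear program decides whether a given grid vector is an option and, if so, supplies a move that implements it.

*Running time.* If every project has at most $S$ states, there are at most $NSD$ items. The number of grid vectors to be tested for each is bounded in terms of $\epsilon$. Each test involves a single project and at most $2S$ variables.

The policy needs $U$ only on multisets of at most $T$ tokens. No option increases the number of tokens, so these values come from a dynamic program whose size is bounded in terms of $\epsilon$. To estimate $W_0$, omit the initial samples with more than $T$ tokens, which changes it by at most $\epsilon$. The probabilities of the other samples are found by convolution, one project at a time.

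After rescaling, this proves Theorem 1 for every problem in terminating form, with error $\epsilon\delta$ in place of $\epsilon V^0$. This is the analogue of the error criterion of Katehakis and Veinott. It remains to remove the dependence on the largest prize.

PROOF OF THEOREM 1. We now allow arbitrary nonnegative prizes and take $\epsilon\leq1/2$. Let $G(m)$ be the sum of $g_i(m)^+$ over the initial states of the projects. This function is continuous, nonincreasing and piecewise linear, with breakpoints among the indices. Hence the solution $\lambda\geq0$ of $\lambda=G(\lambda)$ can be computed in polynomial time.

Apply (1) and Lemma 2(a) with $m=\lambda$ and costs waived. They show that the expected prize of every policy is at most $2\lambda$. Also $V^0\geq\lambda$, by the threshold argument familiar from prophet inequalities (Samuel-Cahn 1984). Indeed, with free and instantaneous setups, run in turn the full sessions for $\lambda$ of the projects with $g_i(\lambda)>0$, and then retire. If $q$ is the probability of reaching retirement, each session is reached with probability at least $q$. The value in the original problem is at least $\lambda+qG(\lambda)-q\lambda=\lambda$. If $\lambda=0$, immediate retirement is optimal, so assume $\lambda>0$.

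Put $B\equiv\lambda/\epsilon$ and $\phi_i\equiv g_i(B)^+$. Call state $i$ *high* if $\phi_i>0$. Define *capped prizes* $v_i'$ by
$$
\kappa_iv_i'=\kappa_iv_i+\sum_jP_{ij}\phi_j-\phi_i.
$$
By (2), $v_i'=B$ in high states and $0\leq v_i'\leq B$ in all others. Let $\beta^n$ be the value of $\phi$ in the initial state of project $n$. Then $\sum_n\beta^n=G(B)\leq\lambda$. Summing the changes in $\phi$ over the activations of each project gives, for every policy,
$$
E(\text{prize})\leq E(\text{capped prize})+\sum_n\beta^nP(\text{project }n\text{ is activated}). \tag{14}
$$
Equality holds if the policy never chooses to stop a session in a high state.

Form an auxiliary problem with the capped prizes and the same setups. Give each project with $\beta^n>0$ a new initial state. An activation there ends the process with probability $\epsilon\beta^n/B$ and pays the prize $B/\epsilon$. Otherwise it leads to the old initial state. The expected prize in the auxiliary problem has the form of the right side of (14), with the second term coming from the new states. Let $V'$ be the maximum value of this problem.

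Given a policy for the original problem, insert the new activation just before the first activation of each such project. The inserted activations end the process with probability at most $\epsilon\lambda/B=\epsilon^2$. The two terms on the right of (14) fall by at most $\epsilon^2B$ and $\epsilon^2\lambda$ respectively, and costs do not rise. Hence $V'\geq V^*-2\epsilon\lambda$.

Conversely, let $\pi'$ be a policy for the auxiliary problem. Imitate it by a policy $\pi$ that, after each real setup or activation, keeps activating the project as long as its state is high. As in the proof of Theorem 4, activations performed early are recorded and reported when $\pi'$ calls for them. A setup is simulated if its session will call only for recorded activations. An activation in a new state is simulated, after the project has been run until it leaves the high states. Equality holds in (14) for $\pi$.

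Couple the two policies as before. Then $\pi$ pays no more in costs than $\pi'$. Its capped prize is at least that of $\pi'$, not counting prizes from new states, because an activation performed early has the largest capped prize $B$. Moreover, $\pi$ activates every project that $\pi'$ activates, unless its process has already ended in a high state. By equality in (14), the probability of that event is at most $E(\text{prize})/B\leq2\lambda/B=2\epsilon$. The value of $\pi$ is therefore at least that of $\pi'$ less $2\epsilon\lambda$. In particular, $|V'-V^*|\leq2\epsilon\lambda$.

The auxiliary prizes are at most $\lambda/\epsilon^2$. Apply the result for bounded prizes with accuracy $\epsilon^3$, so that the error is at most $\epsilon\lambda$. This gives an estimate within $3\epsilon\lambda$ of $V^*$ and a policy $\pi$ with value at least $V^*-5\epsilon\lambda$. Since $\lambda\leq V^0$, replacing $\epsilon$ by $\epsilon/5$ completes the proof. ■

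*Computation on-line.* The policy needs only the table of $U$, the stopping rules from (13), the recorded states and draws from rational distributions. A simulated session of a reserve project takes a single draw from the distribution given by $A$ and $Q$. Running the policy for $t$ periods thus takes time polynomial in $t$ and the length of the data, apart from a factor depending on $\epsilon$.

*A project already set up.* Suppose the first session of project one may be run at the outset without a setup. For each state $j$ of that project, apply Theorem 1 to the problem in which it starts in $j$ and nothing is set up. Use the resulting estimates as terminal rewards in a stopping problem for the free session, and then follow the corresponding policy. Let $V_j^0$ be the value without setups when project one starts in $j$. Under every stopping rule, the expected discounted value of $V_j^0$ at the stopping state is at most $V^0$. The total loss is therefore at most $3\epsilon V^0$.

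*Limitations.* By (7), $f(\epsilon)$ is a tower of exponentials whose height is polynomial in $1/\epsilon$. We do not know whether an elementary bound is possible. The error is measured against $V^0$, so it is a small fraction of $V^*$ only when setups do not consume nearly all of the value. Finally, the proof of Theorem 4 moves setups to later states of a project and omits others. It therefore does not cover setup costs that depend on the state or on the pair of projects involved.
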